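# Sparse Causal Discovery with Latent Confounders Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based methods learn a causal graph from conditional independence (CI) tests. Without latent confounders, a graph of bounded degree can be learned from one batch of polynomially many tests, all chosen in advance. With latent confounders, polynomially many tests still suffice, but the known algorithm needs the outcomes of some tests in order to choose others. We show that this dependence is unavoidable and determine its cost. For maximal ancestral graphs with $n$ nodes and any fixed degree bound $k\ge4$, the optimal number of tests in $r$ parallel rounds is $2^{\Theta(n/r+\log n)}$. In particular, $\Theta(n/\log n)$ rounds are necessary and sufficient for a polynomial number of tests, whereas two rounds suffice for $k\le3$. The lower bound holds for randomized algorithms that know the skeleton and a causal order, and that only have to decide whether one variable is a possible cause of another. The matching algorithm learns a growing ancestral set, guessing in each round the few orientations that the next block of nodes can reveal.

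## 1 INTRODUCTION

Causal discovery aims to recover the causal relations between variables from observational data. Constraint-based methods do this with CI tests (Spirtes et al., 2000). The tests dominate their cost, and a standard way to scale these methods is to run many tests in parallel (Le et al., 2019; Zarebavani et al., 2020). This works well when there are no latent confounders. If the graph has degree at most $k$, then the tests with at most $k$ conditioning variables determine its equivalence class, and all of them can run at once.

With latent confounders, two non-adjacent variables in a sparse graph may need a separating set that contains a constant fraction of all variables. FCI (Spirtes et al., 2000; Zhang, 2008) finds such sets by an exhaustive search, which is parallel but exponential. Claassen et al. (2013) showed with FCI+ that $O(n^{2k+4})$ tests suffice. Their algorithm builds each separating set from earlier ones, and it revisits pairs whenever a new set is found. They set the goal of approaching the efficiency of the PC algorithm while still handling hidden variables. To our knowledge, it has remained open whether any complete algorithm can be both polynomial and parallel, as PC is.

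In this paper, we answer this question in the negative and give the whole trade-off between rounds and tests. Our contributions are:

- We prove that $r$ rounds require $2^{\Omega(n/r)}$ tests, already for degree four. Knowing the skeleton and a causal order does not help, and neither does asking about a single pair of variables.
- We propose Speculative Prefix Expansion And Recovery (SPEAR), a sound and complete algorithm that matches this bound for every fixed degree, up to a constant in the exponent and a polynomial factor.
- We give a simpler algorithm that loses a factor $\log r$ in the exponent but only needs a bound on the number of parents.
- We show that degree four is the exact threshold for the lower bound.

## 2 PRELIMINARIES

We consider graphs on a set $V$ of $n$ nodes, with at most one edge $u\to v$ or $u\leftrightarrow v$ per pair. Nodes joined by $\leftrightarrow$ are *spouses*, and a connected component of the bidirected edges is a *district*. We write $Pa(S)$ and $An(S)$ for the parents and ancestors of a set $S$, with $S\subseteq An(S)$. A set is *ancestral* if $An(S)=S$. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ as $S+v$ and $S-v$.

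An interior node of a path is a *collider* if both of its edges on the path have an arrowhead at it. A *collider path* is a path whose interior nodes are all colliders, so a single edge qualifies. A set $Z$ *separates* $u,v\notin Z$, written $u\perp v\mid Z$, if every path between them has a non-collider in $Z$ or a collider outside $An(Z)$.

A *maximal ancestral graph* (MAG) satisfies two conditions (Richardson and Spirtes, 2002). An edge between $u$ and $v$ has an arrowhead at $u$ only if $u\notin An(v)$, and every non-adjacent pair has a separating set. MAGs represent the observed independences of causal DAGs with latent variables. MAGs with the same separations form a *Markov equivalence class* (MEC). A node is a *possible ancestor* of another if it is an ancestor in some member of the MEC.

We denote the true MAG by $M$ and its subgraph induced on $Y$ by $M[Y]$. Graph notions refer to $M$ unless a subscript says otherwise. We assume the Markov and faithfulness conditions, no selection bias, and oracle tests. A test thus returns whether $u\perp v\mid Z$, and its *order* is $|Z|$.

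**Definition 2.1 (Rounds).** An *$r$-round algorithm* submits $r$ batches of tests, where each batch may depend on the outcomes of earlier batches. We let $Q_k(n,r)$ be the smallest worst-case total number of tests of a randomized $r$-round algorithm that, for every MAG on $n$ nodes of degree at most $k$, returns its MEC with probability at least $2/3$.

Our main result is the following. It combines Thms. 4.2, 5.1 and 5.2, as shown in App. A.11.

**Theorem 2.1.** *For every fixed $k\ge4$, uniformly over $1\le r\le n$,*
$$\log Q_k(n,r)=\Theta\!\left(\frac nr+\log n\right).$$
*Hence a polynomial number of tests is achievable with $O(n/\log n)$ rounds and not with $o(n/\log n)$ rounds. For $k\le3$, $Q_k(n,2)$ is polynomial in $n$.*

We need a few more graphical notions. The *augmented graph* $H(Y)$ is the undirected graph on $Y$ that joins two nodes when $M[Y]$ has a collider path between them. The *blanket* $MB(v,Y)$ consists of $v$ and its neighbors in $H(Y)$.

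**Definition 2.2 (Convex set).** A set $Y$ is *convex* if every non-adjacent pair in $Y$ is separated by a subset of $Y$.

**Definition 2.3 (Obstruction).** An *obstruction* for $z$ in $Y$ is a non-adjacent pair $t,q\in Y$ together with a collider path $z=v_0,v_1,\dots,v_m,t$ in $M[Y]$, where $m\ge0$ and $v_0,\dots,v_m\in Pa(q)$.

Convex sets are those onto which we can marginalize without creating edges. They are the analogue of collapsible sets in undirected models (Madigan and Mosurski, 1990). Obstructions restate the removability criterion of Akbari et al. (2021).

**Lemma 2.1.** *Ancestral sets are convex, and convexity depends only on the MEC. Let $Y$ be convex.*

1. *$M[Y]$ is a MAG with the same separations among $Y$ as $M$. In particular, $MB(v,Y)$ depends only on the MEC.*
2. *$Y$ contains every inclusion-minimal separating set of each of its non-adjacent pairs. Hence intersections of convex sets are convex.*
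3. *For $z\in Y$, the set $Y-z$ is convex iff $z$ has no obstruction in $Y$. If $z$ has an obstruction with pair $t,q$, then every set separating $t$ and $q$ contains $z$.*
4. *If $x,y\in Y$ are non-adjacent and $Y\subseteq Y'\subseteq An(x,y)$, then $x\perp y\mid Y'\setminus\{x,y\}$.*

The proof is in App. A.2. By item 2, every pair $e$ has a smallest convex superset $hull(e)$, and $hull(e)\subseteq An(e)$.

## 3 RELATED WORK

For DAGs, the order-independent version of PC (Colombo and Maathuis, 2014) runs all tests of a given order as one batch, and parallel implementations build on it. Shiragur et al. (2024) and Franquesa Monés et al. (2026) reduce the number of tests by learning a growing sequence of ancestral sets. SPEAR also grows ancestral sets. It identifies them by the rule that a variable which destroys an independence is not an ancestor of the variables involved (Spirtes et al., 1999; Claassen and Heskes, 2011).

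With latent variables, Anytime FCI (Spirtes, 2001) and RFCI (Colombo et al., 2012) avoid the exponential search of FCI but are not complete. L-MARVEL (Akbari et al., 2021) is complete and removes one variable at a time. Its bound is exponential in the size of the districts, which can be linear in $n$ at bounded degree.

The closest work is FCI+ (Claassen et al., 2013), which also allows selection bias. Its authors observed that separating sets form a hierarchy, so that their algorithm may have to find one before it can find another. They give neither a sublinear bound on the number of rounds nor a lower bound for other algorithms. Our first algorithm adapts their idea of completing a guessed set of parents with the results of earlier tests.

The lower bounds of Akbari et al. (2021) and Franquesa Monés et al. (2026) concern fully adaptive algorithms, and they are at most quadratic in $n$ when the degree is fixed. Rounds have been studied for oracle search problems (Karp et al., 1988) and for interventions in causal discovery (Choo and Shiragur, 2023). Our lower bound reduces from guessing a bit string when each query reveals only its longest correct prefix. The parallel hardness of that problem is well known (e.g., Badkobeh et al., 2014). Our contribution is to embed it in the independences of a MAG of degree four.

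## 4 METHOD

The MEC is determined by one separating set for each non-adjacent pair (App. A.1). Both of our algorithms record every separating set they find, and at the end declare the remaining pairs adjacent. A wrong guess can waste tests but never removes a true edge. It therefore suffices to show that every non-adjacent pair is eventually separated.

### 4.1 Growing separating sets from seeds

Suppose that $u,v,z\in Y$ are distinct and that
$$u\perp v\mid Y\setminus\{u,v\}\qquad\text{and}\qquad u\not\perp v\mid Y\setminus\{u,v,z\}.\tag{1}$$
Then $z\in An(Y-z)$, and we record the *clause* $(z,Y)$.

A set $Y'\supseteq K$ is *supported by* $K$ if each $z\in Y'\setminus K$ has a recorded clause $(z,Y)$ with $Y\subseteq Y'$. Unions of such sets are supported by $K$, so there is a largest one, which we call $Cl(K)$. We compute it from $V$ by repeatedly deleting a node outside $K$ that has no clause within the remaining set. Alg. 1 guesses a small seed $K$ and lets the clauses supply the rest of the separating set.

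> **Algorithm 1: SeedSearch**
>
> **Input:** variables $V$, bound $d$ on the number of parents, number of rounds $r$.
>
> In each of the $r$ rounds:
> 1. For each $K\subseteq V$ with $|K|\le\lceil n/r\rceil+2d+1$, compute $Y=Cl(K)$.
> 2. For each such $Y$, queue the first test in (1) for all pairs $u,v\in Y$, and the second for all triples.
> 3. Submit the batch, and record all separating sets and clauses.

**Theorem 4.1.** *If every node has at most $d$ parents and $1\le r\le n$, then SeedSearch recovers the MEC with at most $(n+1)^{2d+6}(er)^{n/r}$ tests. Its running time is polynomial in this bound.*

The proof is in App. A.3. The number of children and spouses is unrestricted. The factor $\log r$ in the exponent is the price of choosing $n/r$ seeds among all $n$ nodes. To remove it, we need a known pool of $O(n/r)$ nodes that contains the seeds.

### 4.2 Speculative Prefix Expansion And Recovery

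We now assume that $M$ has degree at most $k$. The first round of SPEAR performs all tests of order at most $\rho=(k+1)^4$. For each independence $u\perp v\mid Z$ with $|Z|\le k$, this reveals the *split set*
$$\{u,v\}\cup Z\cup\{w: u\perp v\mid Z+w\},$$
which is ancestral (Lem. A.1). We write $w\preceq w'$ if every split set that contains $w'$ also contains $w$. This is a preorder, and $w\in An(w')$ implies $w\preceq w'$. Let $\Gamma$ be the undirected graph of the $\preceq$-comparable pairs that have no separating set of size at most $k$.

**Lemma 4.1.** *$\Gamma$ is a subgraph of the skeleton of $M$, and it contains every directed edge of $M$.*

The proof is in App. A.4. After one round, each node thus has at most $k$ candidate parents, although it may still have many candidate spouses. The same information gives an order in which to process the nodes.

**Lemma 4.2.** *Let $r\ge2$ and $b=\lceil n/(r-1)\rceil$. From the first round we can compute families $\mathcal W_0,\dots,\mathcal W_{r-1}$, each of at most $n$ sets, that contain ancestral sets $W_j\in\mathcal W_j$ with*
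$$\emptyset=W_0\subseteq W_1\subseteq\dots\subseteq W_{r-1}=V,\qquad |W_j\setminus W_{j-1}|\le b+k.$$

The proof is in App. A.5. Suppose that we know the MEC $\mathcal E$ of $M[W]$ for $W=W_{j-1}$, and want to add the block $B=W_j\setminus W$. For $K\subseteq W$, we can compute the *definite ancestors*
$$Def(K)=\bigcap_{M'\in\mathcal E}An_{M'}(K).$$
Conditioning on definite ancestors alone can miss a node of $W$ whose role is only revealed by an edge $a\leftrightarrow p$ with $a\in W$ and $p\in B$. We do not know where these edges are. Our main technical step shows that such an edge matters only if $a$ has a small blanket, and that there are few candidates with a small blanket.

For $p\in B$, let $K_p$ be the set of nodes in $W$ with a directed path to $p$ whose other nodes all lie in $B$. It is determined by the parents of the nodes in $B$. Fix any $M_0\in\mathcal E$. Let $\Lambda$ be the set of $a\in W$ such that, for some $p\in B$ not separated from $a$ in the first round,
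$$\big|MB_{M_0}\big(a,An_{M_0}(K_p+a)\big)\big|\le(k+1)^3.\tag{2}$$
The *pool* is
$$X=B\cup Pa(B)\cup\{z\in W: z\text{ is within distance two of }\Lambda\text{ in }\Gamma\}.\tag{3}$$

**Lemma 4.3.** *Let $W$ and $W\cup B$ be ancestral, with $W\cap B=\emptyset$. Then $|X|\le(k+1)^{\rho+2}|B|$.*

**Lemma 4.4.** *In the same setting, let $x,y\in W\cup B$ be non-adjacent, and let $J=(X\cap An(x,y))\cup\{x,y\}$. Then*
$$x\perp y\ \big|\ \big((J\cap B)\cup Def(J\cap W)\big)\setminus\{x,y\}.\tag{4}$$

The proofs are in Apps. A.6 and A.7. Together, the lemmas let SPEAR separate all non-adjacent pairs in $W\cup B$ in a single round.

> **Algorithm 2: SPEAR**
>
> **Input:** variables $V$, degree bound $k$, number of rounds $r\ge2$.
>
> **Step 1: Find candidate parents and prefixes.** Submit all tests of order at most $\rho$. Record the separating sets, and compute $\Gamma$ and $\mathcal W_0,\dots,\mathcal W_{r-1}$.
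>
> For $j=1,\dots,r-1$, run Steps 2–4 for all $W\in\mathcal W_{j-1}$ and $U\in\mathcal W_j$ such that $W\subseteq U$ and $B=U\setminus W$ has at most $b+k$ nodes. Then submit the queued tests as one batch and record the separating sets.
>
> **Step 2: Reconstruct the prefix.** Let $\mathcal E$ be the set of MAGs on $W$ whose non-adjacent pairs are exactly the pairs separated so far, and in which each recorded set, intersected with $W$, separates its pair. Skip this choice if $\mathcal E$ is empty.
>
> **Step 3: Build the pool.** For each way of choosing the parents of the nodes in $B$ among their $\Gamma$-neighbors in $U$, compute $X$ by (3). Discard $X$ if $|X|>(k+1)^{\rho+2}|B|$.
>
> **Step 4: Speculate.** For each remaining $X$, each pair $x,y\in U$, and each $J$ with $\{x,y\}\subseteq J\subseteq X\cup\{x,y\}$, queue the test (4).

**Theorem 4.2.** *For MAGs of degree at most $k$ and $2\le r\le n$, SPEAR is sound and complete in recovering the MEC. It uses $r$ rounds and at most $2^{c_kn/r}n^{c_k}$ tests, where $c_k$ depends only on $k$.*

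The proof is in App. A.8.

**Computational Complexity.** Thm. 4.2 counts tests. The constant $c_k$ is large, and we make no claim about the time needed to compute $Def(K)$. SeedSearch has explicit constants and polynomial overhead per test. By the next section, its exponent is within a factor $O(\log r)$ of optimal for every fixed $d\ge2$ and all $r\ge2$.

## 5 LOWER BOUND

**Construction.** Let $k\ge4$, $n\ge k+3$ and $L=\lfloor n/(k+3)\rfloor$. Each level $j=1,\dots,L$ has six nodes $x_j,y_j,u_j,v_j,p_j,q_j$ and $k-3$ further nodes, which we call *switches*. Any remaining nodes are isolated. Omitting edges to level $L+1$, the fixed edges are
$$x_j\leftrightarrow x_{j+1},\qquad x_j\leftrightarrow p_j,\qquad y_j\to u_j\to p_j\to u_{j+1},$$
$$y_j\leftrightarrow y_{j+1},\qquad y_j\leftrightarrow q_j,\qquad x_j\to v_j\to q_j\to v_{j+1}.$$
List the $N=(k-3)L$ switches level by level as $w_1,\dots,w_N$. For $\theta\in\{0,1\}^N$, the graph $M_\theta$ attaches a switch $w_i$ of level $j$ as
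$$p_j\leftrightarrow w_i\to q_j\quad\text{if }\theta_i=1\text{ (on)},\qquad\qquad p_j\leftrightarrow w_i\leftrightarrow q_j\quad\text{if }\theta_i=0\text{ (off)}.$$

**Lemma 5.1.** *Every $M_\theta$ is a MAG of degree at most $k$, with at most $k-2$ parents per node. All $M_\theta$ share one skeleton and one topological order.*

The $x$- and $y$-nodes form two bidirected rails, and each switch can connect them. An on-switch does so unless we condition on it, and an off-switch does so if we condition on it. Once the rails are connected, the later switches have no effect. We say that $Z$ *mismatches* $\theta$ at $i$ if $\theta_i\ne\mathbf 1[w_i\in Z]$.

**Lemma 5.2.** *If $Z$ mismatches $\theta$ at $i$, then the outcome of every test with conditioning set $Z$ is unchanged by altering $\theta_{i+1},\dots,\theta_N$.*

Take $T=w_N$ as treatment and $O=q_L$ as outcome. If $\theta_N=1$, then $T\to O$. If $\theta_N=0$, then $p_L\leftrightarrow T\leftrightarrow O$ is an unshielded collider, so no equivalent MAG has $T$ as an ancestor of $O$. Thus $T$ is a possible ancestor of $O$ iff $\theta_N=1$.

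**Theorem 5.1.** *Consider a randomized $r$-round algorithm that, on every $M_\theta$, decides with probability at least $2/3$ whether $T$ is a possible ancestor of $O$. In the worst case it performs at least*
$$\frac{2^{N/r}}{17\,(1+N/r)}$$
*tests, where $N=(k-3)\lfloor n/(k+3)\rfloor$. This holds even if it knows everything about $M_\theta$ except $\theta$.*

These three statements are proved in App. A.9. The ratio $N/n$ is about $1/7$ for $k=4$, and approaches one for large $k$. At degree three, the interior of a rail has no spare edge for a switch, and the barrier disappears.

**Theorem 5.2.** *The MEC of a MAG of degree at most three can be recovered with polynomially many tests in two rounds.*

The proof is in App. A.10.

## 6 CONCLUSIONS

We determined the trade-off between rounds and CI tests for sparse causal discovery with latent confounders. From degree four on, any complete algorithm with $n^{1-\varepsilon}$ rounds needs $2^{\Omega(n^{\varepsilon})}$ tests in the worst case. Thus FCI cannot be made polynomial, nor FCI+ highly parallel, without giving up the other property. Our results concern worst-case graphs and oracle tests. Open directions include extending the upper bounds to selection bias, attaining the optimal exponent with efficient computation, and closing the $\log r$ gap when only the number of parents is bounded.

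## A PROOFS

### A.1 Known results and their direct consequences

We use four published results.

**(F1)** (Richardson and Spirtes, 2002, Thm. 3.18.) In an ancestral graph, maximal or not, $u\perp v\mid Z$ iff every path from $u$ to $v$ in $H(An(Z+u+v))$ meets $Z$.

**(F2)** (Richardson and Spirtes, 2002, Sec. 4.2 and Thm. 4.18.) For each $Y\subseteq V$, there is a MAG on $Y$ with the same separations among $Y$ as $M$. Two nodes are adjacent in it iff no subset of $Y$ separates them. An edge has a tail at $u$ iff $u$ is an ancestor in $M$ of the other endpoint.

**(F3)** (Spirtes and Richardson, 1996; Zhang, 2008.) The skeleton of a MAG, together with one separating set for each non-adjacent pair, determines its MEC. The FCI orientation rules compute it in polynomial time without further tests.

**(F4)** (Akbari et al., 2021, Thm. 1, for graphs without undirected edges.) A MAG on $Y$ and its subgraph induced on $Y-z$ have the same separations among $Y-z$ iff $z$ has no obstruction in $Y$.

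**Lemma A.1.**

*(a) If $u\perp v\mid Z$, this remains true after adding to $Z$ any nodes of $An(Z+u+v)$ other than $u,v$.*

*(b) If $u\perp v\mid Z$ and $A\ni u,v$ is ancestral, then $u\perp v\mid Z\cap A$.*

*(c) If $u,v$ are non-adjacent, then $v\notin MB(u,An(u,v))$, and $MB(u,An(u,v))-u$ separates them. This set equals $Pa(u)$ if $u$ has no child or spouse in $An(u,v)$, in particular if $v\in An(u)$.*

*(d) Split sets are ancestral.*

*Proof.* We apply (F1). In (a), the augmented graph is unchanged and the separator grows. In (b), the new augmented graph is a subgraph of the old one and lies within $A$, so a path in it that avoids $Z\cap A$ avoids $Z$. In (c), maximality and (b) give a separating set within $An(u,v)$. So $u,v$ are non-adjacent in $H(An(u,v))$, where the neighbors of $u$ separate them.

For (d), the split set contains $An(Z+u+v)$ by (a). Let $u\perp v\mid Z+w$, and let $w'\notin An(Z+u+v)$ be a proper ancestor of $w$. By (a), $u\perp v\mid Z+w+w'$. The ancestral set $An(Z+u+v+w')$ does not contain $w$, so (b) gives $u\perp v\mid Z+w'$. ∎

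By (c) and (F1), an ancestral graph is maximal iff no non-adjacent pair $u,v$ is joined by a collider path within $An(u,v)$. In particular, induced subgraphs of MAGs are MAGs.

### A.2 Proof of Lem. 2.1

Convexity is defined through separations, so it depends only on the MEC. By Lem. A.1(b), ancestral sets are convex, and so is the intersection of a convex set with an ancestral set.

*Item 1.* For convex $Y$, the MAG in (F2) is $M[Y]$. Given all other nodes of $Y$, the open paths in $M[Y]$ are exactly the collider paths. Hence a node $w\ne v$ of $Y$ is in $MB(v,Y)$ iff $v\not\perp w\mid Y\setminus\{v,w\}$.

*Item 2.* Let $S$ be an inclusion-minimal separating set of $u,v\in Y$, and put $A=An(u,v)$. By Lem. A.1(b), $S\subseteq A$, so $S$ is a minimal separator in $H(A)$. For $z\in S$, a shortest $u$–$v$ path in $H(A)$ that avoids $S-z$ is chordless and visits $z$.

Suppose that $z\notin Y$. The path then has a subpath with endpoints $u',v'\in Y$ and a non-empty interior outside $Y$. The set $Y_0=Y\cap A$ is convex and $An(Y_0)=A$, so (F1) gives $u'\not\perp v'\mid Y_0\setminus\{u',v'\}$. By item 1, $u'$ and $v'$ are adjacent in $H(Y_0)$, and hence in $H(A)$. This is a chord, a contradiction.

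*Item 3.* Let $S$ separate the pair $t,q$ of an obstruction. Suppose that $v_{i+1},\dots,v_m\in S$. The path $t,v_m,\dots,v_i,q$ has these nodes as colliders and $v_i$ as its only non-collider, so $v_i\in S$. Downward induction on $i$ gives $z\in S$, so $Y-z$ is not convex.

Conversely, suppose that $z$ has no obstruction. By item 1 and (F4), the MAG $M[Y-z]$ has the same separations among $Y-z$ as $M$. So $Y-z$ is convex.

*Item 4.* Some subset of $Y$ separates $x$ and $y$. Apply Lem. A.1(a). ∎

### A.3 Proof of Thm. 4.1

A recorded clause $(z,Y)$ satisfies $z\in An(Y-z)$. Otherwise Lem. A.1(b) with $A=An(Y-z)$ would contradict (1). It follows that
$$Cl(K)\subseteq An(K).\tag{5}$$
Indeed, a topologically last node of $Cl(K)\setminus An(K)$ would be a proper ancestor of another node of $Cl(K)$. That node is later and is also outside $An(K)$.

Let $b=\lceil n/r\rceil$. Call a non-adjacent pair $e$ *settled* once the algorithm has processed a seed $K\subseteq hull(e)$ such that $Y=Cl(K)$ contains $e$ and $Y\setminus e$ separates $e$. We show that every non-adjacent $e$ with $|hull(e)|\le ib$ is settled after round $i$. The case $i=r$ and (F3) then prove correctness.

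*First round.* There are no clauses yet, so $Cl(K)=K$. If $|hull(e)|\le b$, the seed $hull(e)$ settles $e$ by Lem. 2.1(4). This round also settles every non-adjacent pair $\{u,v\}$ with $v\in An(u)$. Such a pair has a minimal separating set $S\subseteq Pa(u)$, and the seed $S+u+v$ lies in its hull by Lem. 2.1(2).

*Round $i>1$.* Let $e$ be unsettled, with $|hull(e)|\le ib$. Among the unsettled non-adjacent pairs in $hull(e)$, choose $f$ with $|An(f)|$ smallest. By the first round, neither node of $f$ is an ancestor of the other. So every other pair $f'\subseteq An(f)$ has $An(f')\subsetneq An(f)$. Thus all non-adjacent pairs in $hull(f)\subseteq hull(e)$ other than $f$ are settled.

By induction, $|hull(f)|>(i-1)b$. Hence the seed
$$K=\big(hull(e)\setminus hull(f)\big)\cup f\cup\big(Pa(f)\cap hull(f)\big)$$
has at most $b+2d+1$ nodes and lies in $hull(e)$.

Let $z\in hull(e)\setminus K$. Then $z\in hull(f)\setminus f$, so $hull(f)-z$ is not convex. By Lem. 2.1(3), $z$ has an obstruction in $hull(f)$, with some pair $t,q$. Since $z\in Pa(q)$ and $z\notin Pa(f)$, this pair differs from $f$. It was therefore settled earlier, by a seed $K_z\subseteq hull(e)$ with closure $Y_z$. Every separating set of $t,q$ contains $z$, so the clause $(z,Y_z)$ was recorded.

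The union of $hull(e)$ and all the $Y_z$ is supported by $K$. The nodes of $hull(e)\setminus K$ have the clauses just found. A node of $Y_z\setminus hull(e)$ is outside $K_z$, so it has a clause within $Y_z$. With (5), we get $hull(e)\subseteq Cl(K)\subseteq An(e)$. By Lem. 2.1(4), round $i$ settles $e$.

*Count.* Each seed is the union of a set of size at most $\lfloor n/r\rfloor$ and a set of size at most $2d+2$. So there are at most $(er)^{n/r}(n+1)^{2d+2}$ seeds. Each costs at most $n^3$ tests in each of the $r\le n$ rounds. ∎

### A.4 Proof of Lem. 4.1

The endpoints of a directed edge are comparable and cannot be separated, so the edge is in $\Gamma$. It remains to show that non-adjacent nodes $u\preceq v$ have a separating set of size at most $k$.

Let $A=An(u,v)$, and let $R$ be the set of nodes in $MB(v,A)-v$ that are not adjacent to $v$. If $R=\emptyset$, Lem. A.1(c) gives the required set. Suppose that $R\ne\emptyset$. Choose $t\in R\cap An(v)$ if possible, and otherwise let $t$ be topologically first in $R$. Put $S=MB(v,An(v,t))-v$, so that $v\perp t\mid S$ and $S\subseteq MB(v,A)$.

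In the first case, $S=Pa(v)$. In the second case, $R\cap An(v,t)=\{t\}$ and $t\notin S$, so all nodes of $S$ are adjacent to $v$. Either way, $|S|\le k$.

Since $u\notin MB(v,A)$, we have $u\notin S+t$. The nodes $v,t$ are adjacent in $H(A)$, so $v\not\perp t\mid S+u$ by (F1). The split set of $v\perp t\mid S$ thus contains $v$ but not $u$. This contradicts $u\preceq v$. ∎

### A.5 Proof of Lem. 4.2

A *piece* is a connected component of the subgraph of $\Gamma$ induced on an equivalence class of $\preceq$. List the classes along a linear extension of $\preceq$, and list the pieces within each class in a fixed order. A parent of a node lies in an earlier class or, by Lem. 4.1, in the same piece. So every union of an initial segment of pieces is ancestral.

A piece $P$ contains no unshielded collider $g,v,u$. Otherwise $g$ and $u$ would have a separating set of size at most $k$ by Lem. 4.1. No set containing $v$ separates them, so the split set would contain $u$ but not $v$. This contradicts $v\preceq u$.

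Given a *root* $c\in P$, we grow a set as follows. Start with $c$ and all earlier pieces. While $P$ is not exhausted, take the first node $u\in P$ of the current set that has $\Gamma$-neighbors in $P$ outside it, and add all of these. Each step adds at most $k$ nodes.

If $c$ has no parent in $P$, then every set in this process is ancestral. This holds at the start. A node $v$ added through $u$ is not an ancestor of $u$, so their edge has an arrowhead at $v$. A parent $g\in P-u$ of $v$ must then be adjacent to $u$, because $P$ has no unshielded collider. As $g$ and $u$ are comparable, $g$ is a $\Gamma$-neighbor of $u$ and belongs to the new set.

Set $\mathcal W_0=\{\emptyset\}$. For $j\ge1$, let $i_j=\min(jb,n)$, and consider the first piece at which the cumulative size reaches $i_j$. For each root in this piece, put into $\mathcal W_j$ the first grown set with at least $i_j$ nodes. Fixing in each piece a root without parents in that piece gives nested ancestral sets $W_j\in\mathcal W_j$ with $i_j\le|W_j|<i_j+k$. ∎

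### A.6 Proof of Lem. 4.3

Ancestor sets can differ greatly between equivalent MAGs. We first show that blankets within them cannot.

**Lemma A.2.** *Let $G,G'$ be Markov equivalent MAGs of degree at most $k$, and let $a\in K$. Then*
$$|MB_G(a,An_G(K))|\le(k+1)\,|MB_{G'}(a,An_{G'}(K))|.$$

*Proof.* Let $A'=An_{G'}(K)$ and $F'=MB_{G'}(a,A')$. We show that every $t\in MB_G(a,An_G(K))-a$ is in $F'$ or adjacent to a node of $F'$.

By (F1) in $G$, the nodes $a,t$ are dependent given any $Z$ with $K\subseteq Z+a+t$. Taking $Z=An_{G'}(K+t)\setminus\{a,t\}$ shows that $G'$ has a collider path from $a$ to $t$ within $An_{G'}(K+t)$. We are done if $t\in A'$ or if this path is a single edge.

Otherwise, let $c\ne a$ be the node before $t$. It is a collider, so $c\notin An_{G'}(t)$ and hence $c\in A'$. The subpath from $a$ to $c$ and (F1) give $a\not\perp c\mid(A'+t)\setminus\{a,c\}$. Since $t\in An_G(K)$ and $K\subseteq A'$, the contrapositive of Lem. A.1(a) in $G$ gives $a\not\perp c\mid A'\setminus\{a,c\}$. Thus $c\in F'$. ∎

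To prove Lem. 4.3, let $a\in\Lambda$, with $p\in B$ as in (2). Put
$$A_1=An(K_p+a)=An(a,p)\cap W,\qquad F=MB(a,A_1).$$
Lem. A.2 for $M[W]$ and $M_0$ gives $|F|\le(k+1)^4=\rho$.

Suppose that no node of $F$ is adjacent to a node of $B$. A collider path from $a$ within $An(a,p)\subseteq A_1\cup B$ could first enter $B$ only from a node of $F$. So $MB(a,An(a,p))=F$, and $F-a$ separates $a$ from $p$ by (F1). The first round would have found this set, contrary to the choice of $p$.

The set $F$ is connected in the skeleton, so $a$ is within distance $\rho$ of $B$. By Lem. 4.1, all of $X$ is within distance $\rho+2$ of $B$ in the skeleton. There are at most $(k+1)^{\rho+2}|B|$ such nodes. ∎

### A.7 Proof of Lem. 4.4

Let $A=An(x,y)\subseteq W\cup B$ and $K=J\cap W$. Then $J\cap B=A\cap B$, and $K$ contains $X\cap A\cap W$. In particular, $K$ contains every parent in $W$ of a node in $A\cap B$. Since $M[W]\in\mathcal E$, we have $Def(K)\subseteq An(K)\subseteq A$. Therefore
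$$(J\cap B)\cup Def(K)=\bigcap_{M'\in\mathcal E}A\cap\big(B\cup An_{M'}(K)\big).$$
This set contains $x,y$ and lies in $A$. By Lem. 2.1(2) and (4), it suffices to prove the following claim.

*Claim. If $M'\in\mathcal E$, and $E$ is ancestral in $M'$ with $K\subseteq E\subseteq W$, then $A\cap(B\cup E)$ is convex in $M$.*

We use downward induction on $|E|$. For $E=W$, the set is $A$, which is ancestral. Otherwise, choose $z\in W\setminus E$ such that $E+z$ is ancestral in $M'$. By induction, $Y=A\cap(B\cup(E+z))$ is convex. If $z\notin A$, we are done.

Suppose that $z\in A$ and that $Y-z$ is not convex. We will show that $z\in X$. This gives $z\in K\subseteq E$, a contradiction.

**Step 1: The obstruction ends in $B$.** A subset of $W$ is convex in $M'$ iff it is convex in $M$. So $Y\cap W=A\cap(E+z)$ and $(Y\cap W)-z=A\cap E$ are both convex. By Lem. 2.1(3),
$$z\text{ has no obstruction in }Y\cap W.\tag{6}$$
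It does have one in $Y$. Write its path as $z=v_0,\dots,v_m,p$, with $v_0,\dots,v_m\in Pa(q)$ and $p,q$ non-adjacent.

Since $z\notin K$, it has no child in $A\cap B$. So $q\in W$, and hence all $v_i\in W$. By (6), $p\in B$.

Put $a=v_m$. The edge between $a$ and $p$ has an arrowhead at $p$, because $W$ is ancestral. It also has one at $a$: if $m\ge1$ then $a$ is a collider, and if $m=0$ then $a=z$ has no child in $A\cap B$. Thus $a\leftrightarrow p$.

Let $A_1=An(K_p+a)=An(a,p)\cap W$. Then $A_1\subseteq A\cap An(p,q)$ and $K_p\subseteq K$. Since $a\notin An(p)$, the node $a$ has no child in $A_1$.

**Step 2: $MB(a,Y\cap A_1)\subseteq Pa(q)$.** Suppose not. As $a\in Pa(q)$, there is a collider path $\sigma$ from $a$ within $Y\cap A_1$ whose last node $t$ is its only node outside $Pa(q)$. The path starts with an arrowhead at $a$, because $a$ has no child in $A_1$. So its last edge has an arrowhead at the node $w\in Pa(q)$ before $t$. Hence $w\notin An(t)$, and $t$ is neither $q$ nor a child of $q$. Two cases remain.

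- *The nodes $t,q$ are non-adjacent.* Follow $v_0,\dots,v_m$ and then $\sigma$. This is a walk from $z$ to $t$ on which every interior occurrence of a node is a collider. Deleting loops gives a collider path in $Y\cap W$ whose nodes other than $t$ are parents of $q$. This contradicts (6).
- *The edge is $t\leftrightarrow q$.* Then $t\notin An(w)$, so $w\leftrightarrow t$. Now $p\leftrightarrow a\leftrightarrow\dots\leftrightarrow t\leftrightarrow q$ is a collider path within $An(p,q)$. This contradicts Lem. A.1(c).

In particular, $|MB(a,Y\cap A_1)|\le k$.

**Step 3: $a\in\Lambda$.** The set $A_1$ is convex, so $G=M[A_1]$ and $G'=M'[A_1]$ are Markov equivalent MAGs. Let $A_2=An_{G'}(K_p+a)$. The set $E+z$ is ancestral in $M'$ and contains $K_p+a$. Hence $A_2\subseteq A_1\cap(E+z)=Y\cap A_1$.

The set $A_2$ is ancestral in $G'$, so it is convex in both $G'$ and $G$. Lem. 2.1(1) and Step 2 give
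$$|MB_{G'}(a,A_2)|=|MB_G(a,A_2)|\le|MB(a,Y\cap A_1)|\le k.$$
Lem. A.2 for $G$ and $G'$ yields $|MB(a,A_1)|\le(k+1)^2$. Applying it again, to $M_0$ and $M[W]$, yields (2). The nodes $a,p$ are adjacent, so they were not separated in the first round. Thus $a\in\Lambda$.

Both $z$ and $a$ are parents of $q$. By Lem. 4.1, $z$ is within distance two of $a$ in $\Gamma$. So $z\in X$, which completes the proof. ∎

### A.8 Proof of Thm. 4.2

Take the sets $W_j$ of Lem. 4.2. We show by induction that all non-adjacent pairs in $W_j$ are separated after round $j+1$. This is trivial for $j=0$.

In round $j+1$, one of the choices is $W=W_{j-1}$ and $U=W_j$. By induction, Lem. A.1(b) and (F3), Step 2 computes the MEC of $M[W]$. By Lem. 4.1, one choice in Step 3 gives the true parents of the nodes in $B$. By Lem. 4.3, its pool is not discarded. By Lem. 4.4, Step 4 queues a separating set for every non-adjacent pair in $U$. Since $W_{r-1}=V$, (F3) gives the MEC.

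The first round has at most $(n+1)^{\rho+2}$ tests. Each later round has at most $n^2$ choices of $(W,U)$, $2^{k(b+k)}$ choices of parents, $n^2$ pairs, and $2^{(k+1)^{\rho+2}(b+k)}$ choices of $J$. The bound follows from $b\le2n/r+1$ and $r\le n$. ∎

### A.9 Proofs of Lems. 5.1 and 5.2 and Thm. 5.1

*Proof of Lem. 5.1.* The bounds on degrees and parents, and the common skeleton, are immediate. A common topological order lists the $x$-nodes, $y$-nodes and switches, which have no parents, and then $u_1,v_1,p_1,q_1,u_2,\dots$. We have
$$An(p_j)=\{y_l,u_l,p_l:l\le j\},\qquad An(q_j)=\{x_l,v_l,q_l:l\le j\}\cup\{\text{on-switches of level}\le j\}.$$
So no bidirected edge joins a node to one of its ancestors.

For maximality, suppose that non-adjacent $\alpha,\beta$ are joined by a collider path $\alpha,c_1,\dots,c_h,\beta$ within $An(\alpha,\beta)$. The arrowheads force $c_1\in An(\beta)$ and $c_h\in An(\alpha)$. The edge $\alpha\to c_1$ would give $c_h\in An(\beta)$, which is impossible. The same holds at the other end, so the path is bidirected.

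Both $\alpha$ and $\beta$ thus have a parent and a spouse, so each is a $p$-node or a $q$-node. An off-switch has no children and cannot be interior. The path therefore lies among the $x$-nodes, $p$-nodes and on-switches, or among the $y$-nodes and $q$-nodes. In the first case, $\alpha,\beta$ are $p$-nodes and $c_1$ is an $x$-node or a switch. In the second case, $\alpha,\beta$ are $q$-nodes and $c_1$ is a $y$-node. Both cases contradict $c_1\in An(\beta)$. ∎

*Proof of Lem. 5.2.* Consider a test of $\alpha,\beta$ given $Z$. It suffices to flip one switch $w$ that comes after $w_i$. Let $j$ be its level, and let $A=An(Z+\alpha+\beta)$. Since $w$ has no parents, neither $A_0=A-w$ nor $M_\theta[A_0]$ depends on the state of $w$.

Suppose first that $A_0$ contains at most one of $p_j,q_j$. Open paths lie within $A$, so $w$ is not an interior node of one. The flip changes only the edge mark at $w$, and it does not affect which other nodes are in $An(Z)$. So the outcome is unchanged.

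Now suppose that $p_j,q_j\in A_0$. Then $A_0$ contains $x_l,y_l,p_l,q_l$ for all $l\le j$. In $M_\theta[A_0]$, the district $D_p$ of $p_j$ contains all these $p_l$, and the district $D_q$ of $q_j$ contains all these $q_l$. The sets $F_p=D_p\cup Pa(D_p)$ and $F_q=D_q\cup Pa(D_q)$, with parents taken in $A_0$, are cliques of $H(A_0)$. Let $R=F_p\cup F_q$.

The mismatched switch $w_i$ has level at most $j$. If it is off, then $w_i\in Z$, so $w_i\in A_0$ and $D_p=D_q$. If it is on, then $w_i\notin Z$ and $w_i\in F_p\cap F_q$. In both cases, $R\setminus Z$ lies in a single component of $H(A_0)$ with $Z$ deleted.

If $w\notin A$, then $H(A)=H(A_0)$. If $w\in A$, then in either state its neighbors in $H(A)$ are exactly $R$, and all other new edges lie within $R$. After deleting $Z$, connectivity between the nodes of $A_0$ is therefore the same as in $H(A_0)$. If $w$ is one of the tested nodes, then in either state it is attached exactly to $R\setminus Z$. By (F1), the outcome is unchanged. ∎

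*Proof of Thm. 5.1.* Draw $\theta$ uniformly. By averaging, we may assume that the algorithm is deterministic and outputs $\theta_N$ with probability at least $2/3$. Let $\tau\ge1$ bound its number of tests.

The *depth* of a test is the first index at which its conditioning set mismatches $\theta$, or $N$ if there is none. Let $\ell_t$ be the largest depth in the first $t$ rounds, with $\ell_0=0$. After round $t$, we reveal $\theta_1,\dots,\theta_{\ell_t}$. By Lem. 5.2, these bits determine all outcomes so far, and hence the next batch.

We can find $\ell_t$ by reading further bits in order, until every submitted test has a mismatch or the string ends. So the unrevealed bits remain independent and uniform.

For $\ell_t-\ell_{t-1}=\delta\ge1$, some test in round $t$ must match the next $\delta-1$ unrevealed bits. Hence
$$\Pr[\ell_t-\ell_{t-1}=\delta\mid\text{bits revealed so far}]\le2\tau\,2^{-\delta},$$
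and this bound is trivial for $\delta=0$. Summing over all non-negative $\delta_1,\dots,\delta_r$ with sum $N$ gives
$$\Pr[\ell_r=N]\le\binom{N+r}{r}(2\tau)^r2^{-N}\le\big(2e\tau(1+N/r)\big)^r2^{-N}.$$
Given $\ell_r<N$, the output is correct with probability $1/2$. So $\Pr[\ell_r=N]\ge1/3$. Taking $r$-th roots gives $\tau\ge2^{N/r}/(6e(1+N/r))$, and $6e<17$. ∎

### A.10 Proof of Thm. 5.2

The first round performs all tests of order at most three. This finds the exact neighbors of each parentless node $g$. Indeed, a non-adjacent node $w$ has no child or spouse in $An(g,w)$, so $Pa(w)$ separates the two.

Let $x,y$ be non-adjacent and not yet separated, and let $A=An(x,y)$. By Lem. A.1(c), neither is an ancestor of the other, and each has a spouse in $A$. The spouse of $y$ is a proper ancestor of $x$, so $x$ has a parent. Let $D$ be the district of $x$ in $M[A]$. Then $MB(x,A)=D\cup Pa(D)$ and $y\notin D$. It suffices to list polynomially many candidates for this blanket. The second round tests every pair given every candidate, with the pair removed.

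Each node of $D-x$ has a child, and $x$ has a parent. So each node of $D$ has at most two spouses, and the bidirected edges on $D$ form a path or a cycle. Let $D^\circ$ be the set of nodes in $D-x$ with two spouses in $D$. These nodes are parentless and form at most two bidirected paths. The set $D\setminus D^\circ$ has at most three nodes, so the blanket has at most twelve nodes outside $D^\circ$.

Let $s,g,s'$ be consecutive on one of these paths. The nodes $s,s'$ are non-adjacent, since an edge between them would be bidirected and close a cycle in $D$ without $x$. Being parentless, they are marginally independent. The third neighbor of $g$ is a child $c$, which is marginally dependent on $s$ through $s\leftrightarrow g\to c$. So the first round determines $s'$ from $s$ and $g$.

Each path is thus determined by its length and its first two nodes, or by its only node. This leaves at most $(n+1)^{18}$ candidates for the blanket. ∎

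### A.11 Proof of Thm. 2.1

For $r\ge2$, the upper bound is Thm. 4.2. For $r=1$, we submit all of the at most $n^22^n$ tests.

For the lower bound, the MEC of $M_\theta$ determines whether $T$ is a possible ancestor of $O$. So Thm. 5.1 gives $\log_2Q_k(n,r)\ge N/r-O(\log n)$, where $N=\Omega(n)$.

Moreover, the empty graph and the graph whose only edge is $u\to v$ differ only on tests of the pair $u,v$. On the empty graph, a correct algorithm must therefore test each pair with probability at least $1/3$. So $Q_k(n,r)\ge n(n-1)/6$. Together, the two bounds give $\log Q_k(n,r)=\Omega(n/r+\log n)$.

The statement for $k\le3$ is Thm. 5.2. ∎
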